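\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bt}{\bm t}
\newcommand{\bv}{\bm v}
\newcommand{\bu}{\bm u}
\newcommand{\bz}{\bm z}
\newcommand{\bR}{\bm R}
\newcommand{\bga}{\bm\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{Removal of Corrupted Directions for Arbitrary Camera Locations:\\ No Base, No Shape Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of corrupted pairwise directions from noisy uncorrupted ones in structure from motion. Consider $n$ cameras, edge probability $p$, corruption probability $q$ and noise level $\sigma$. Shi and Lerman proved that the expectations of their AAB statistic separate the uncorrupted edges from a $1-\epsilon$ fraction of the corrupted ones, for Gaussian locations, $np^2(1-q)^2\gtrsim\log n$ and $q+\sigma\lesssim\epsilon/\sqrt{\log n}$. We construct a polynomial-time statistic whose actual values achieve this separation for every set of distinct locations, when $np(1-q)^2\gtrsim\epsilon^{-1}\log n$ and $\sigma\lesssim\sqrt\epsilon$. Thus $q$ may tend to $1$, and a typical edge need not lie in any triangle. The statistic also tolerates biased noise and a constant proportion of structured outliers. For every fixed $\sigma<1$, a second statistic attains any $\epsilon>(1-\sqrt{1-\sigma^2})/2$. We prove that this threshold is sharp, and that for fixed $\sigma>0$ the degree condition is necessary up to a factor logarithmic in $1/(1-q)$.
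\end{abstract}

\section{Introduction}

Global methods for structure from motion first estimate camera orientations and then recover camera locations from pairwise directions. Mismatched keypoints make many of these directions wrong, so it is common to filter them before calling a location solver. A filter should keep all the uncorrupted directions and remove nearly all the others. This paper determines, up to logarithmic factors, how well that can be done on a random viewing graph when nothing is assumed about the locations.

\subsection{Previous Works}

The 1DSfM filter of Wilson and Snavely \cite{1dsfm} projects the directions onto lines and solves the resulting ordering problems heuristically. Shi and Lerman \cite{aab} proposed the All-About-that-Base (AAB) statistic, which averages an inconsistency over the triangles containing an edge. Their Theorem 4.1 concerns i.i.d.\ Gaussian locations and the uniform corruption model, recalled in Section \ref{sec:setting}. It assumes
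\begin{equation}\label{eq:old}
n=\Omega\Big(\frac1{pq\epsilon}\Big),\qquad np^2(1-q)^2\ge C_0\log n,\qquad q+\sigma<\frac{C\epsilon}{\sqrt{\log n}}.
\end{equation}
It concludes that, with probability $1-O(n^{-5})$, a $1-\epsilon$ fraction of the corrupted edges have a larger \emph{expected} statistic than every uncorrupted edge.

The other guarantees that we know treat the identification of corrupted edges when the remaining ones are exact. ShapeFit \cite{shapefit} and LUD \cite{lud,ludtheory} recover Gaussian locations under adversarial corruption, when $p$ is at least of order $n^{-1/2}$ and $n^{-1/3}$ respectively and the corrupted fraction tends to zero. Li, Shi and Lerman \cite{cyclesync} proved exact separation for reweighted AAB restricted to well-shaped triangles. For Gaussian locations, their conditions are $p\gtrsim\sqrt{\log n/n}$ and $q\lesssim1/\sqrt{\log n}$. Chen, Wang and Shi \cite{tride} allow $q$ close to $1$ when $np^2(1-q)^2\gtrsim\log n$. However, they use keypoint data that already favor the clean edges, and they assume exact clean directions and well-distributed triangles. All these results need many triangles per edge and a nondegenerate camera geometry.

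We build on several known ideas. The use of one-dimensional projections comes from \cite{1dsfm}. Without noise, each projection is an instance of noisy sorting \cite{bm}. From the multistage sorting algorithm of Mao, Weed and Rigollet \cite{mwr} we take the idea of spending fresh batches of data on the pairs that are still unresolved. Our second statistic uses spatial ranks \cite{chaudhuri,oja}, and it averages over vertices with similar degree-like features, as in the graphon estimator of Chan and Airoldi \cite{chan}.

\subsection{Contribution of This Work}

We strengthen the theorem of \cite{aab} in each of its parameters, using new statistics.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Theorem 4.1 of \cite{aab} & Corollary \ref{cor:main}\\\hline
Locations & i.i.d.\ Gaussian & any distinct points\\
Graph & $np^2(1-q)^2\gtrsim\log n$ & $np(1-q)^2\gtrsim\epsilon^{-1}\log n$\\
Corruption & $q\lesssim\epsilon/\sqrt{\log n}$ & no further upper bound\\
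Noise & $\sigma\lesssim\epsilon/\sqrt{\log n}$ & $\sigma\lesssim\sqrt\epsilon$\\
Expected number of outliers & $\gtrsim n/\epsilon$ & $\gtrsim\epsilon^{-1}\log n$\\
Quantities separated & expectations & computed values\\\hline
\end{tabular}
\end{center}
The cameras may be collinear, coplanar, or clustered at many scales. In particular, the result applies when the directions do not determine the locations, so it cannot be obtained by first recovering them. Theorem \ref{thm:main} also allows biased noise and structured outliers. Theorems \ref{thm:sharp} and \ref{thm:lower} find the exact limiting value of $\epsilon$ for every fixed $\sigma<1$ and give lower bounds on the degree.

The main difficulty is that noise turns each projection into a partial order, in which many pairs may be incomparable. An individual sorting problem then need not make progress. We couple all the projections and show that the unresolved pairs contract on average.

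Our results are not comparable with \cite{cyclesync} in two respects. That work removes every outlier when $\sigma=0$, and its outliers may be chosen after the graph is drawn.

\section{Setting for Camera Location Estimation}\label{sec:setting}

Let $\bt_1^*,\dots,\bt_n^*\in\mathbb R^3$ be distinct unknown points. Put $\bga^*_{ij}=(\bt_i^*-\bt_j^*)/\|\bt_i^*-\bt_j^*\|$ for $i\ne j$, and $\bga^*_{ii}=\bm0$. Let $\mu$ be the uniform probability measure on $S^2$. Given $p\in(0,1]$, $0\le q'\le q<1$ and $\sigma\in[0,1)$, we write
\begin{equation}\label{eq:delta}
\alpha=1-q,\qquad\theta=\arcsin\sigma,\qquad\delta=\frac{\log n}{np\alpha^2}.
\end{equation}

The \emph{general corruption model} GC$(n,p,q,q',\sigma)$ treats the unordered pairs independently. A pair $ij$ belongs to the edge set $E$ with probability $p$. In that case we observe $\bga_{ij}=-\bga_{ji}\in S^2$, drawn from
\[
\begin{cases}
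\nu_{ij}&\text{with probability }1-q\quad\text{(uncorrupted edge)},\\
\mu&\text{with probability }q-q'\quad\text{(uniform outlier)},\\
\nu'_{ij}&\text{with probability }q'\quad\text{(structured outlier)}.
\end{cases}
\]
Here $\nu_{ij}$ is any law supported within angle $\theta$ of $\bga^*_{ij}$, and $\nu'_{ij}$ is any law on $S^2$. These laws are unknown. They may depend on the pair and on the locations, but they are fixed before the graph and the edge types are drawn. For example, the structured outliers may be the exact directions of a second camera configuration.

We denote the uncorrupted edges by $E_g$, the uniform outliers by $E_u$, and all outliers by $E_b=E\setminus E_g$. The corruption level of an edge is $e_{ij}=\angle(\bga_{ij},\bga^*_{ij})$.

The \emph{uniform corruption model} UC$(n,p,q,\sigma)$ is the case where $q'=0$ and $\nu_{ij}$ is the law of $(\bga^*_{ij}+\sigma\bm\xi)/\|\bga^*_{ij}+\sigma\bm\xi\|$ with $\bm\xi\sim\mu$. This is the model of \cite{aab}, except that the locations there are Gaussian. Our guarantees apply to that model by conditioning on the locations.

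Throughout, $n\ge5$, and $C$ denotes an absolute constant that may change from line to line.

\section{Statistics for Corruption Reduction}\label{sec:stat}

Section \ref{sec:proj} gives the common form of our two statistics. Sections \ref{sec:multi} and \ref{sec:smooth} define them, and Section \ref{sec:num} discusses their cost.

\subsection{Projection Inconsistency}\label{sec:proj}

Fix $\bv\in S^2$ and write $i\succ j$ if $\ip{\bv}{\bga^*_{ij}}>\theta$, that is, if $\ip{\bv}{\bt_i^*-\bt_j^*}>\theta\|\bt_i^*-\bt_j^*\|$. By the triangle inequality, $\succ$ is transitive. Hence, if $j\succ i$, then every camera below $i$ is also below $j$. We can refute $j\succ i$ by showing that $i$ has more cameras below it than $j$ does, within some reference set. The two counts can be estimated separately, so $i$ and $j$ need no common neighbor.

For each ordered pair $(i,j)$ we collect a set $W_{ij}$ of vectors $\bv$ for which such a refutation succeeds. The \emph{projection inconsistency} of an edge $ij$, with $i<j$, is
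\begin{equation}\label{eq:S}
\max\big(\{0\}\cup\{-\ip{\bv}{\bga_{ij}}:\bv\in W_{ij}\}\big).
\end{equation}

\subsection{The Multistage Statistic}\label{sec:multi}

Set
\[
T=\lceil\log_2n\rceil,\qquad m=\lceil4\delta^{-2}\log n\rceil,\qquad\eta=2^{-8},\qquad\tau=136(3\theta+\delta).
\]
Draw $\bv_1,\dots,\bv_m$ independently from $\mu$, and let $\V=\{\pm\bv_1,\dots,\pm\bv_m\}$. Split $E$ into $E^1$ and $E^2$ by independent fair coins. We describe how $E^1$ is used to score $E^2$. A second run, with the roles exchanged, scores $E^1$.

Independently place each edge of $E^1$ in batch $B_t$ with probability $2^{t-T-1}$, for $t\in[T]$, and leave it unused otherwise. Let $F_t$ be the set of all pairs, whether edges or not, outside $B_1\cup\dots\cup B_t$. Put
\begin{equation}\label{eq:pt}
p_t=\frac{p\,2^{t-T-2}}{1-p\sum_{s<t}2^{s-T-2}},\qquad
\ell_t=\frac{10\log n}{p_t\alpha^2},\qquad\text{so that}\qquad
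10\log n\le\ell_t\le40\cdot2^{T-t}\delta n.
\end{equation}

All sets $W_{ij}$ start empty. Call $\bv\in\V$ \emph{open} for $(i,j)$ if neither $\bv$ nor $-\bv$ is in $W_{ij}$. Let $x^t_{ij}$ be the fraction of $\V$ that is open for $(i,j)$ after stage $t$, with $x^0_{ij}=1$. The reference sets are
\begin{equation}\label{eq:U}
U^t_j(\bv)=\{k\ne j:\ jk\in F_t,\ \ x^t_{kj}>\tau,\ \ \bv\text{ is open for }(k,j)\text{ after stage }t\}.
\end{equation}
They decrease with $t$, and $U^t_j(-\bv)=U^t_j(\bv)$. Let $\chi(s)=-1$ for $s<-2\theta$, and $\chi(s)=1$ otherwise.

\medskip\noindent\textbf{Algorithm 1.} For $t=1,\dots,T$, perform the following test for every $j\in[n]$, $\bv\in\V$ and $i\in U:=U^{t-1}_j(\bv)$.
\begin{enumerate}
\item With $K=\{k\in U\setminus\{i\}:ik\in F_{t-1}\}$, compute
\[
D=\frac1{p_t\alpha}\Bigg[\sum_{k\in K:\,ik\in B_t}\sgn\ip{\bv}{\bga_{ik}}-\sum_{k\in K:\,jk\in B_t}\big(\chi(\ip{\bv}{\bga_{jk}})-2\theta\big)\Bigg].
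\]
\item Add $\bv$ to $W_{ij}$ if $D>\Theta:=2\eta|U|+5\ell_t/\eta$.
\end{enumerate}
For $ij\in E^2$, output the value \eqref{eq:S}, which we denote by $S(ij)$.

\subsection{The Smoothed Statistic}\label{sec:smooth}

The second statistic is designed for the UC model with a large noise level. Let $\beta=\alpha(1-\sigma^2/3)$. Put $\bz_{ik}=\bga_{ik}/(p\beta)$ for $ik\in E$, and $\bz_{ik}=\bm0$ otherwise. Set
\[
\rho=\delta^{1/55},\qquad h=\rho^{15},\qquad\psi(s)=\max\{-1,\min\{1,s/\rho\}\}.
\]
Let $\mathcal N\subset S^2$ have $O(\rho^{-2})$ points and come within distance $\rho$ of every point of $S^2$.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item For every $i$ and $k\ne i$, compute $\hat\bR^{\,i}_k=\frac1n\sum_{l\ne i}\bz_{kl}$. For each $i$, group the cameras $k\ne i$ according to the cube of the grid $h\mathbb Z^3$ that contains $\hat\bR^{\,i}_k$.
\item Let $\hat\bga_{ik}$ be the average of $\bz_{il}$ over the cameras $l$ in the group of $k$, and let $\hat\bga_{ii}=\bm0$.
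\item Compute $\hat\Phi_i(\bv)=\frac1n\sum_k\psi(\ip{\bv}{\hat\bga_{ik}})$ and $W_{ij}=\{\bv\in\mathcal N:\hat\Phi_i(\bv)-\hat\Phi_j(\bv)>2\rho^3\}$.
\end{enumerate}
For $ij\in E$, output the value \eqref{eq:S}, which we denote by $\tilde S(ij)$.

\subsection{Numerical Considerations}\label{sec:num}

Both algorithms take $p$, $q$ and $\sigma$ as input. For fixed $t,j,\bv$, all the tests of Algorithm 1 together cost $O(n+|E|)$. Indeed, the second sum in $D$ is a sum over $U$ from which only $k=i$ and some neighbors of $i$ are deleted. The total cost is $O(mTn(n+|E|))$, and $m=O(n^2/\log n)$. Algorithm 2 is also polynomial. We have not optimized the constants or the exponent $1/55$, and we report no experiments.

\section{Theoretical Guarantees for Outliers Removal}\label{sec:theory}

Our main theorem shows that thresholding $S$ at $2\theta$ loses no uncorrupted edge and keeps few harmful ones.

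\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the locations be any distinct points, and let the directions follow GC$(n,p,q,q',\sigma)$ with $\delta\le1$ and $\sigma+q'/\alpha\le10^{-3}$. Then, with probability $1-O(n^{-5})$, the set $E_0=\{ij\in E:S(ij)\le2\theta\}$ contains $E_g$ and satisfies
\begin{align}
|E_u\cap E_0|&\le C\big((\sigma^2+\delta)\,n^2pq+\log n\big),\label{eq:count}\\
\sum_{ij\in E_b\cap E_0}(e_{ij}-C\sigma)_+&\le C\big(\delta\,n^2pq+\log n\big).\label{eq:excess}
\end{align}
\end{theorem}

A structured outlier may lie arbitrarily close to the true direction. For this reason \eqref{eq:excess} bounds the total error of the surviving outliers and not their number. For uniform corruption we obtain a statement in the form of \cite{aab}.

\begin{corollary}\label{cor:main}
There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1]$, let the locations be any distinct points, and let the directions follow UC$(n,p,q,\sigma)$ with
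\begin{equation}\label{eq:new}
n^2pq\ge\frac{C_0\log n}{\epsilon},\qquad np(1-q)^2\ge\frac{C_0\log n}{\epsilon},\qquad\sigma^2\le\frac{\epsilon}{C_0}.
\end{equation}
Then, with probability $1-O(n^{-5})$, there is $E'\subseteq E_b$ with $|E'|\ge(1-\epsilon)|E_b|$ and
\[
\min_{ij\in E'}S(ij)>2\theta\ge\max_{ij\in E_g}S(ij).
\]
\end{corollary}

For large $n$, the hypotheses \eqref{eq:old} imply \eqref{eq:new}. Indeed, they give $np\gtrsim\sqrt n$ and $np\gtrsim1/(q\epsilon)\gtrsim\epsilon^{-2}$, and therefore $np\gtrsim n^{1/4}/\epsilon$. They also give $q\le1/2$, $n^2pq\gtrsim n/\epsilon$ and $\sigma^2\lesssim\epsilon^2/\log n$.

The next theorem covers every noise level below $1$. Let
\[
\kappa(\sigma)=\frac{1-\sqrt{1-\sigma^2}}2\ \ge\ \frac{\sigma^2}4
\]
be the $\mu$-measure of a cap of angular radius $\arcsin\sigma$.

\begin{theorem}\label{thm:sharp}
For every $\sigma\in[0,1)$ and $\epsilon>\kappa(\sigma)$ there is a constant $C(\sigma,\epsilon)$ with the following property. Let the locations be any distinct points, and let the directions follow UC$(n,p,q,\sigma)$ with $\min\{np(1-q)^2,n^2pq\}\ge C(\sigma,\epsilon)\log n$. Then, with probability $1-O(n^{-5})$, there is $E'\subseteq E_b$ with $|E'|\ge(1-\epsilon)|E_b|$ and
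\[
\min_{ij\in E'}\tilde S(ij)>\sigma+\rho\ge\max_{ij\in E_g}\tilde S(ij).
\]
\end{theorem}

We turn to lower bounds. A \emph{removal rule} is any map, possibly randomized, from the observations to a set $\hat E\subseteq E$. It is \emph{safe} at given locations if $\Pr(\hat E\cap E_g\ne\emptyset)\le n^{-4}$. Its \emph{miss rate} is $\E|E_b\setminus\hat E|/\E|E_b|$. For large $n$, the two thresholds above define rules that are safe at all locations.

\begin{theorem}\label{thm:lower}
Consider UC$(n,p,q,\sigma)$ with $q,\sigma\in(0,1)$ and $n^2p\alpha\ge1$. Put
\[
\zeta=\frac{4\alpha}{q\sigma^2},\qquad J=\alpha\log(1+\zeta)+\alpha\zeta\log(1+1/\zeta),\qquad\Lambda=\frac1{8p}\max\Big\{\frac1\alpha,\frac{\log n}J\Big\}.
\]
\begin{enumerate}
\item[(a)] At any locations, every safe rule has miss rate at least $\kappa(\sigma)\big(1-\frac{2}{n^2(1-\sigma^2)}\big)$. This holds even if the rule knows the locations.
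\item[(b)] A rule that is safe at all locations has miss rate at least $\frac14\min\{1,\Lambda/n\}$ at some locations. If $\Lambda\ge n$, then its average miss rate over i.i.d.\ standard Gaussian locations is at least $\frac12$.
\end{enumerate}
\end{theorem}

We note three consequences. First, the threshold $\kappa(\sigma)$ in Theorem \ref{thm:sharp} is sharp, and the condition $\sigma\lesssim\sqrt\epsilon$ in Corollary \ref{cor:main} is necessary. Second, for fixed $\sigma>0$ and $q\ge1/2$ we have $J=O_\sigma(\alpha^2\log(2/\alpha))$. A miss rate below $1/2$ thus requires $np\alpha^2\log(2/\alpha)\gtrsim_\sigma\log n$, which matches Theorem \ref{thm:sharp} up to the factor $\log(2/\alpha)$. Third, fix $q\in(0,1)$ and let $n$ be large. Uniformly in $0<\sigma\le1/2$ and $np\ge1$, the optimal worst-case miss rate lies between constant multiples of
\[
\sigma^2+\frac1{np}\qquad\text{and}\qquad\sigma^2+\frac{\log n}{np}.
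\]

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

Section \ref{sec:prelim} collects the probabilistic estimates. Section \ref{sec:mainpart} derives the theorem from two inequalities: one says that no test makes a false claim, and the other says that few pairs remain unresolved. They are proved in Sections \ref{sec:sound} and \ref{sec:complete}. By symmetry, it suffices to analyze the run that scores $E^2$.

\subsubsection{Preliminaries}\label{sec:prelim}

We use two elementary facts about $\bv\sim\mu$ and unit vectors $\bu,\bu'$. The product $\ip{\bv}{\bu}$ is uniform on $[-1,1]$. The products $\ip{\bv}{\bu}$ and $\ip{\bv}{\bu'}$ have opposite signs with probability $\angle(\bu,\bu')/\pi$.

We also use Bernstein's inequality \cite{blm}. If $Y_l$ are independent, $|Y_l-\E Y_l|\le L$, and their variances sum to at most $V$, then
\begin{equation}\label{eq:bern}
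\Pr\Big(\Big|\sum_l(Y_l-\E Y_l)\Big|>\sqrt{2V\lambda}+\tfrac23L\lambda\Big)\le2\exp(-\lambda).
\end{equation}
In particular, a sum of independent $[0,1]$-valued variables is at most twice its mean plus $2\lambda$, with probability at least $1-2\exp(-\lambda)$.

Let $\mathcal H_t$ be the $\sigma$-field generated by $\V$, the batches $B_1,\dots,B_t$ and the directions observed on them. The state of Algorithm 1 after stage $t$ is $\mathcal H_t$-measurable. The only information that $\mathcal H_t$ carries about a pair in $F_t$ is that it is not in these batches. Hence, given $\mathcal H_t$, the pairs in $F_t$ remain independent, and for $t<T$ each belongs to $B_{t+1}$ with probability $p_{t+1}$. The type and direction of an edge are independent of its half and its batch.

For fixed $\bv$, define the numbers in $[-1,1]$
\[
a_{ik}=\E[\sgn\ip{\bv}{\bga_{ik}}\mid ik\in E_g],\qquad b_{jk}=\E[\chi(\ip{\bv}{\bga_{jk}})\mid jk\in E_g].
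\]
Then $a_{ki}=-a_{ik}$. Since $\|\bga_{ik}-\bga^*_{ik}\|\le\theta$ on uncorrupted edges,
\begin{equation}\label{eq:ab}
i\succ k\ \Rightarrow\ a_{ik}=1,\qquad
\ip{\bv}{\bga^*_{jk}}\ge-\theta\ \Rightarrow\ b_{jk}=1,\qquad
\ip{\bv}{\bga^*_{jk}}<-3\theta\ \Rightarrow\ b_{jk}=-1.
\end{equation}
For a test with indices $(t,j,\bv,i)$, put $M_i=\sum_{k\in K}(a_{ik}-b_{jk})$. The next lemma is proved in Appendix \ref{ap:events}.

\begin{lemma}\label{lem:events}
Under the hypotheses of Theorem \ref{thm:main}, the following hold with probability $1-O(n^{-5})$.
\begin{enumerate}
\item[(i)] For every true or observed direction $\bu$ and every $s\ge0$, at most a fraction $s+\delta$ of $\V$ satisfies $|\ip{\bv}{\bu}|\le s$. For every edge $ij$, at least a fraction $e_{ij}/\pi-\delta$ of $\V$ satisfies $\ip{\bv}{\bga_{ij}}\ip{\bv}{\bga^*_{ij}}<0$.
\item[(ii)] Every $P\subseteq[n]$ with $|P|\ge1+32\log n$ contains at least $\frac14\binom{|P|}2$ pairs of $F_T$.
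\item[(iii)] Every test of Algorithm 1 satisfies $|D-M_i|\le\Theta$.
\end{enumerate}
\end{lemma}

\subsubsection{The Main Part of the Proof}\label{sec:mainpart}

Put $y_{ij}=x^T_{ij}\one\{x^T_{ij}>\tau\}$. We show below that, on the event of Lemma \ref{lem:events},
\begin{align}
\ip{\bv}{\bga^*_{ij}}&\ge-\theta&&\text{for all }i\ne j\text{ and }\bv\in W_{ij},\label{eq:sound}\\
\sum_{i:\,ij\in F_T}y_{ij}&\le C\delta n&&\text{for all }j.\label{eq:complete}
\end{align}
We first finish the proof using these inequalities. By \eqref{eq:sound}, $S(ij)\le\theta+e_{ij}$. This is at most $2\theta$ on $E_g$, so no uncorrupted edge is removed.

For a lower bound on $S(ij)$, take $\bv\in\V$ with $\ip{\bv}{\bga_{ij}}\ip{\bv}{\bga^*_{ij}}<0$. Suppose that $\bv$ is not open for $(i,j)$ and that $|\ip{\bv}{\bga^*_{ij}}|>\theta$. After changing its sign if necessary, $\bv\in W_{ij}$. Then \eqref{eq:sound} forces $\ip{\bv}{\bga^*_{ij}}>\theta$. Thus $\ip{\bv}{\bga_{ij}}<0$, and $|\ip{\bv}{\bga_{ij}}|\le S(ij)$. Counting the three possibilities for $\bv$ with Lemma \ref{lem:events}(i) gives
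\[
\frac{e_{ij}}\pi-\delta\le x^T_{ij}+(\theta+\delta)+(S(ij)+\delta).
\]
We have $x^T_{ij}\le\tau+y_{ij}$ and $\theta\le\pi\sigma/2$. So there is an absolute constant $C_1$ such that every $ij\in E^2\cap E_0$ satisfies
\begin{equation}\label{eq:radius}
e_{ij}\le r_{ij}:=C_1(\sigma+\delta)+\pi y_{ij}.
\end{equation}

Now condition only on $\mathcal H_T$. This fixes the numbers $r_{ij}$ and determines whether \eqref{eq:complete} holds; suppose that it does. The edges of $E^2$ lie in $F_T$, and the pairs of $F_T$ are conditionally independent. Each belongs to $E^2\cap E_b$ with probability at most $(pq/2)/(1-p/2)\le pq$. A cap of angular radius $r$ has measure at most $r^2/4$. Hence each pair belongs to $E^2\cap E_u$ and has $e_{ij}\le r_{ij}$ with probability at most $pq\,r_{ij}^2/4$. Using $\delta,y_{ij}\le1$ and \eqref{eq:complete}, we find that the two sums
\[
\sum_{ij\in E^2\cap E_u}\one\{e_{ij}\le r_{ij}\}\qquad\text{and}\qquad\sum_{ij\in E^2\cap E_b}(C_1\delta+\pi y_{ij})
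\]
have conditional means at most $C(\sigma^2+\delta)n^2pq$ and $C\delta n^2pq$ respectively. Their terms are bounded by an absolute constant. Applying \eqref{eq:bern} with $\lambda=5\log n$, and then \eqref{eq:radius}, proves \eqref{eq:count} and \eqref{eq:excess}.

For Corollary \ref{cor:main}, take $C_0\ge10^6$, so that Theorem \ref{thm:main} applies, and let $E'=E_b\setminus E_0$. By \eqref{eq:bern}, $|E_b|\ge n^2pq/8$ with probability $1-O(n^{-5})$. Since $E_u=E_b$, \eqref{eq:count} and \eqref{eq:new} give $|E_b\cap E_0|\le(C/C_0)\epsilon|E_b|$. It remains to choose $C_0\ge C$.

\subsubsection{Proof of Inequality \eqref{eq:sound}}\label{sec:sound}

Consider a test $(t,j,\bv,i)$ with $\ip{\bv}{\bga^*_{ij}}<-\theta$, that is, with $j\succ i$. Let $k\in K$. If $k\succ j$, then $k\succ i$ by transitivity, and \eqref{eq:ab} gives $a_{ik}=-1$. Otherwise $\ip{\bv}{\bga^*_{jk}}\ge-\theta$, and \eqref{eq:ab} gives $b_{jk}=1$. In both cases $a_{ik}\le b_{jk}$. Therefore $M_i\le0$, and $D\le\Theta$ by Lemma \ref{lem:events}(iii). The test does not add $\bv$ to $W_{ij}$.

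\subsubsection{Proof of Inequality \eqref{eq:complete}}\label{sec:complete}

Fix $j$ and $t$. For $\bv\in\V$, write $U=U^{t-1}_j(\bv)$ and define
\begin{align*}
Z(\bv)&=\{k\in U:|\ip{\bv}{\bga^*_{kj}}|\le3\theta\},\\
P(\bv)&=\{i\in U:\ip{\bv}{\bga^*_{ij}}>3\theta,\text{ and stage $t$ does not add $\bv$ to }W_{ij}\}.
\end{align*}

\smallskip\noindent\textbf{Step 1: one projection.} Abbreviate these sets by $Z$ and $P$. Let $i\in P$ and $k\in K$. There are three cases.
\begin{itemize}
\item If $\ip{\bv}{\bga^*_{jk}}>3\theta$, then $i\succ j\succ k$. So $a_{ik}=1$, and $a_{ik}-b_{jk}\ge0$.
\item If $\ip{\bv}{\bga^*_{jk}}<-3\theta$, then $a_{ik}-b_{jk}=a_{ik}+1\ge0$. This case includes all $k\in P$.
\item Otherwise $k\in Z$, and $a_{ik}-b_{jk}\ge-2$.
\end{itemize}
The test for $i$ did not add $\bv$, so $M_i\le2\Theta$ by Lemma \ref{lem:events}(iii). Consequently,
\[
\sum_{k\in P\setminus\{i\}:\ ik\in F_{t-1}}(a_{ik}+1)\le2|Z|+2\Theta.
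\]
Sum this inequality over $i\in P$. The terms $a_{ik}$ cancel by antisymmetry, and the left side becomes twice the number of pairs of $F_{t-1}$ inside $P$. Since $F_T\subseteq F_{t-1}$, Lemma \ref{lem:events}(ii) shows that either $|P|<1+32\log n$ or $(|P|-1)/4\le2|Z|+2\Theta$. As $\ell_t\ge10\log n$, both alternatives imply
\begin{equation}\label{eq:P}
|P(\bv)|\le8|Z(\bv)|+16\eta|U|+41\ell_t/\eta.
\end{equation}
By \eqref{eq:U}, $U^t_j(\bv)\subseteq Z(\bv)\cup P(\bv)\cup P(-\bv)$. Moreover, $Z(-\bv)=Z(\bv)$ and $32\eta=1/8$. Thus
\begin{equation}\label{eq:onev}
|U^t_j(\bv)|\le17|Z(\bv)|+\tfrac18|U^{t-1}_j(\bv)|+82\ell_t/\eta.
\end{equation}

\smallskip\noindent\textbf{Step 2: averaging over projections.} The set $Z(\bv)$ may be all of $U$, so \eqref{eq:onev} gives no contraction for an individual $\bv$. Consider instead
\[
X_t=\frac1{|\V|}\sum_{\bv\in\V}|U^t_j(\bv)|=\sum_{k:\,jk\in F_t}x^t_{kj}\one\{x^t_{kj}>\tau\}.
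\]
A camera that belongs to some $U^{t-1}_j(\bv)$ contributes more than $\tau$ to $X_{t-1}$. Hence there are at most $X_{t-1}/\tau$ such cameras. By Lemma \ref{lem:events}(i), each belongs to $Z(\bv)$ for at most a fraction $3\theta+\delta$ of $\V$. The average of $|Z(\bv)|$ is therefore at most $(3\theta+\delta)X_{t-1}/\tau=X_{t-1}/136$. Averaging \eqref{eq:onev} and using \eqref{eq:pt}, we get
\[
X_t\le\tfrac14X_{t-1}+C\,2^{T-t}\delta n.
\]
Since $X_0\le n$, it follows that
\[
X_T\le4^{-T}n+C\delta n\sum_{t=1}^T2^{t-T}\le C\delta n.
\]
This is \eqref{eq:complete}.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\subsubsection{Preliminaries}

Let $\Phi_i(\bv)=\frac1n\sum_k\psi(\ip{\bv}{\bga^*_{ik}})$. The following lemmas are proved in Appendices \ref{ap:mono} and \ref{ap:rows}.

\begin{lemma}\label{lem:mono}
If $\ip{\bv}{\bga^*_{ij}}>\rho$, then $\psi(\ip{\bv}{\bga^*_{ik}})\ge\psi(\ip{\bv}{\bga^*_{jk}})$ for every $k\in[n]$.
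\end{lemma}

\begin{lemma}\label{lem:rows}
If $\rho$ is below a suitable absolute constant, then with probability $1-O(n^{-5})$, every $i$ satisfies $\frac1n\sum_k\|\hat\bga_{ik}-\bga^*_{ik}\|\le\rho^4$.
\end{lemma}

\subsubsection{The Main Part of the Proof}

By enlarging $C(\sigma,\epsilon)$ we make $\rho$ as small as we wish. In particular, we assume that Lemma \ref{lem:rows} applies and that $\sigma+7\rho<1$. On the event of that lemma, $|\hat\Phi_i(\bv)-\Phi_i(\bv)|\le\rho^3$ for all $i$ and $\bv$, because $\psi$ is $\rho^{-1}$-Lipschitz. For an edge $ij$, write $\bga_{ij}=\cos(e_{ij})\bga^*_{ij}+\sin(e_{ij})\bu$, where $\bu$ is a unit vector orthogonal to $\bga^*_{ij}$.

If $\bv\in W_{ij}$, then $\Phi_i(\bv)>\Phi_j(\bv)$. Lemma \ref{lem:mono}, with $i$ and $j$ exchanged, gives $\ip{\bv}{\bga^*_{ij}}\ge-\rho$. For $ij\in E_g$ we have $e_{ij}\le\theta<\pi/2$, so $-\ip{\bv}{\bga_{ij}}\le\rho+\sigma$. This proves the bound on $E_g$.

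Call $(i,j)$ \emph{hard} if some $\bv\in\mathcal N$ satisfies
\[
\ip{\bv}{\bga^*_{ij}}>\rho\qquad\text{and}\qquad\Phi_i(\bv)-\Phi_j(\bv)\le4\rho^3.
\]
This notion depends only on the locations. Fix $j$ and $\bv$, and let $P$ be the set of $i$ that satisfy both inequalities. By Lemma \ref{lem:mono}, dropping the terms with $k\notin P$ can only decrease $\Phi_i(\bv)-\Phi_j(\bv)$. For $k\in P$ we have $\psi(\ip{\bv}{\bga^*_{jk}})=-1$. Since $\psi$ is odd,
\[
4\rho^3n|P|\ge\sum_{i\in P}\sum_{k\in P}\big(\psi(\ip{\bv}{\bga^*_{ik}})+1\big)=|P|^2.
\]
Summing $|P|\le4\rho^3n$ over $j$ and $\bv\in\mathcal N$ shows that at most $C\rho n^2$ pairs are hard.

Let $ij$ be an edge, with $i<j$, such that $(i,j)$ is not hard. Then $W_{ij}$ contains every $\bv\in\mathcal N$ with $\ip{\bv}{\bga^*_{ij}}>\rho$. Take $\bv_0=-\bu$ if $e_{ij}\le\pi/2$, and $\bv_0=-\bga_{ij}$ otherwise. Then $\ip{\bv_0}{\bga^*_{ij}}\ge0$ and $-\ip{\bv_0}{\bga_{ij}}=\sin(\min\{e_{ij},\pi/2\})$. Rotating $\bv_0$ toward $\bga^*_{ij}$ by an angle at most $\arcsin(3\rho)\le5\rho$ makes its product with $\bga^*_{ij}$ at least $3\rho$. A nearest point of $\mathcal N$ to the rotated vector then lies in $W_{ij}$ and is within $6\rho$ of $\bv_0$. Hence
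\[
\tilde S(ij)\ge\sin(\min\{e_{ij},\pi/2\})-6\rho.
\]

It follows that an outlier with $\tilde S(ij)\le\sigma+\rho$ either is hard or has $e_{ij}\le\arcsin(\sigma+7\rho)$. Put $N=pq\binom n2$. The number of outliers of these two kinds is a sum of independent indicators, with mean at most $(\kappa(\sigma+7\rho)+C\rho)N$. For small $\rho$, this mean is at most $\frac12(\kappa(\sigma)+\epsilon)N$. By \eqref{eq:bern}, both this number and $|E_b|$ are within $C\sqrt{N\log n}$ of their means, with probability $1-O(n^{-5})$. Their ratio is at most $\epsilon$ once $C(\sigma,\epsilon)$ is large enough.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{Preliminaries}

Let $f_{\bu}$ be the density, with respect to $\mu$, of an uncorrupted measurement whose true direction is $\bu$. Let $g_{\bu}=q+\alpha f_{\bu}$ be the density of the measurement on an edge of unknown type. The next lemma is proved in Appendix \ref{ap:density}.

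\begin{lemma}\label{lem:density}
We have $f_{\bu}\ge2(1-\sigma^2)/\sigma^2$ almost everywhere on the cap of radius $\theta$ around $\bu$. Moreover, $\KL(g_{\bu}\|g_{\bu'})\le2J$ for all $\bu,\bu'$, and this divergence tends to $0$ as $\angle(\bu,\bu')\to0$.
\end{lemma}

For a pair $ij$, let $\mathbb P_g$ and $\mathbb P_b$ be the laws of the observations given $ij\in E_g$ and $ij\in E_b$ respectively. Let $A$ be the event $ij\in\hat E$. A safe rule has $\mathbb P_g(A)\le n^{-4}/(p\alpha)\le n^{-2}$. The miss rate is the average of $1-\mathbb P_b(A)$ over all pairs.

\subsubsection{The Main Part of the Proof}

For (a), fix the locations. The laws $\mathbb P_g$ and $\mathbb P_b$ differ only in the distribution of $\bga_{ij}$. Lemma \ref{lem:density} gives
\[
\mathbb P_b(A\cap\{e_{ij}\le\theta\})\le\frac{\sigma^2}{2(1-\sigma^2)}\,\mathbb P_g(A)\le\frac{2\kappa(\sigma)}{n^2(1-\sigma^2)}.
\]
Since $\mathbb P_b(e_{ij}\le\theta)=\kappa(\sigma)$, part (a) follows.

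For (b), let $d=\min\{n,2+\lfloor\Lambda\rfloor\}$. Divide the cameras into $\lfloor n/d\rfloor$ clusters of size $d$ and some singleton clusters. The fraction of pairs that lie within a cluster is at least
\[
\frac{d-1}{2(n-1)}\ge\frac12\min\{1,\Lambda/n\}.
\]
Give the clusters distinct fixed centers. Place each camera at its center plus an independent $N(\bm0,\omega^2\mathbf I_3)$ vector, and let $\mathbb P_g,\mathbb P_b$ now include this randomness. It suffices to show that, for small $\omega$, every pair within a cluster has $\mathbb P_b(A)\le1/2$.

For such a pair, $\bga^*_{ij}$ is uniform. It is independent of the midpoint of $\bt_i^*$ and $\bt_j^*$, of their distance, and of the other locations. Draw a configuration and an uncorrupted measurement $\bga_{ij}$. Form a second configuration by replacing $\bga^*_{ij}$ with an independent uniform direction, keeping the midpoint, the distance and the other locations. By rotation invariance, $\bga_{ij}$ is uniform and independent of the second configuration. Thus completing the observations from the first configuration gives $\mathbb P_g$, and completing them from the second gives $\mathbb P_b$.

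Given both configurations and $\bga_{ij}$, the other pairs are independent, and their two laws differ only if they contain $i$ or $j$. At most $2(d-2)\le2\Lambda$ of these pairs lie in the same cluster. Each contributes at most $2pJ$ to the KL divergence and at most $p\alpha$ to the total variation distance. The pairs that lead to other clusters contribute $o(1)$ on average as $\omega\to0$, by Lemma \ref{lem:density}, dominated convergence and Pinsker's inequality. By convexity,
\[
\KL(\mathbb P_b\|\mathbb P_g)\le4\Lambda pJ+o(1),\qquad\mathrm{TV}(\mathbb P_b,\mathbb P_g)\le2\Lambda p\alpha+o(1).
\]
If $\Lambda=1/(8p\alpha)$, the second bound gives $\mathbb P_b(A)\le n^{-2}+\frac14+o(1)$. If $\Lambda=\log n/(8pJ)$, we use the data processing bound $\mathbb P_b(A)\log(1/\mathbb P_g(A))\le\KL(\mathbb P_b\|\mathbb P_g)+\log2$. It gives $\mathbb P_b(A)\le\frac14+\frac{\log2}{2\log n}+o(1)$. Since $n\ge5$, both bounds are below $1/2$ for small $\omega$.

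Finally, if $\Lambda\ge n$, there is a single cluster and the $o(1)$ terms are absent. We may then take the center $\bm0$ and $\omega=1$, which proves the last claim.\qed

\section{Conclusion}

Corrupted directions can be separated from noisy uncorrupted ones without triangles and without any assumption on the camera geometry. Logarithmic degree suffices for every fixed corruption probability below $1$. Under uniform corruption, the fraction of outliers that must survive tends to $\kappa(\sigma)$ as $\delta\to0$, just as it would if the locations were known.

Several questions remain. Our upper and lower bounds differ by a logarithmic factor for fixed $q$, and they can differ by more when $\sigma$ and $1-q$ both tend to zero. We do not treat outliers chosen after the graph is drawn, and our constant for structured outliers is small. It would also be useful to find a version of Algorithm 1 with practical constants.

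\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:events}}\label{ap:events}

(i) All the conditions are invariant under $\bv\mapsto-\bv$, so the fractions can be computed over $\bv_1,\dots,\bv_m$. These vectors are independent of the data. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function of $m$ i.i.d.\ variables is uniformly within $\delta$ of the true one, except with probability $2\exp(-2m\delta^2)$. Here this is at most $2n^{-8}$. Apply it to $|\ip{\bv}{\bu}|$ for each of the $O(n^2)$ directions $\bu$, and to the indicator of opposite signs for each edge. A union bound gives (i).

(ii) Each pair lies outside $F_T$ independently, with probability at most $1/2$. By Hoeffding's inequality, a fixed set of size $s$ violates (ii) with probability at most $\exp(-\frac18\binom s2)$. For $s\ge1+32\log n$, this is at most $n^{-2s}$. There are at most $n^s$ such sets, and summing over $s$ gives $O(n^{-5})$.

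(iii) Condition on $\mathcal H_{t-1}$, which fixes $U$ and $K$. The pairs $ik$ and $jk$, for $k\in K$, are distinct and lie in $F_{t-1}$. For $\bga\sim\mu$, both $\sgn\ip{\bv}{\bga}$ and $\chi(\ip{\bv}{\bga})-2\theta$ have mean zero. Thus the uniform outliers contribute nothing to the conditional mean of $D$. The uncorrupted edges contribute $M_i+2\theta|K|$, and the structured outliers contribute at most $3q'|K|/\alpha$ in absolute value. Since $2\theta+3q'/\alpha\le\pi\cdot10^{-3}<\eta$,
\[
\big|\E[D\mid\mathcal H_{t-1}]-M_i\big|\le\eta|U|.
\]
Next, $p_t\alpha D$ is a sum of at most $2|U|$ conditionally independent terms. Each is bounded by $2$ in absolute value and has variance at most $4p_t$. Apply \eqref{eq:bern} with $L=4$, $V=8p_t|U|$ and $\lambda=10\log n$. Except with probability $2n^{-10}$,
\[
\big|D-\E[D\mid\mathcal H_{t-1}]\big|\le4\sqrt{|U|\ell_t}+3\ell_t\le\eta|U|+5\ell_t/\eta.
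\]
Adding the two bounds gives $|D-M_i|\le\Theta$. There are $O(Tmn^2)=O(n^4)$ possible tests, and a union bound completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:mono}}\label{ap:mono}

The claim reads $0\ge-1$ for $k=i$, and $1\ge0$ for $k=j$. For any other $k$, put $a=\ip{\bv}{\bga^*_{ik}}$ and $b=\ip{\bv}{\bga^*_{jk}}$, and suppose that $\psi(a)<\psi(b)$. Then $a<b$, $a<\rho$ and $b>-\rho$. Hence there is $s\in[a,b]$ with $|s|\le\rho$, and
\begin{align*}
\ip{\bv}{\bt_i^*-\bt_j^*}&=a\|\bt_i^*-\bt_k^*\|-b\|\bt_j^*-\bt_k^*\|\\
&\le s\big(\|\bt_i^*-\bt_k^*\|-\|\bt_j^*-\bt_k^*\|\big)\le\rho\|\bt_i^*-\bt_j^*\|.
\end{align*}
This contradicts the hypothesis.\qed

\subsection{Proof of Lemma \ref{lem:rows}}\label{ap:rows}

\noindent\textbf{Step 1: sampling error.} For $\bm\xi\sim\mu$ and $\|\bm x\|>\sigma$, direct integration gives $\E\|\bm x+\sigma\bm\xi\|=\|\bm x\|+\sigma^2/(3\|\bm x\|)$. Taking the gradient at $\bm x=\bga^*_{kl}$ shows that an uncorrupted measurement has mean $(1-\sigma^2/3)\bga^*_{kl}$. So $\E\bz_{kl}=\bga^*_{kl}$. Also $\|\bz_{kl}\|\le1/(p\beta)$, $\E\|\bz_{kl}\|^2\le1/(p\beta^2)$ and $\beta\ge2\alpha/3$. For fixed $k$ and $A\subseteq[n]$, we apply \eqref{eq:bern} to each coordinate. With probability $1-O(n^{-8})$,
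\begin{equation}\label{eq:row}
\Big\|\sum_{l\in A}(\bz_{kl}-\bga^*_{kl})\Big\|\le C\big(\sqrt{|A|\delta n}+\delta n\big).
\end{equation}

Let $\bR_k=\frac1n\sum_l\bga^*_{kl}$ be the spatial rank of camera $k$, which lies in the unit ball. Taking $A=[n]\setminus\{i\}$ gives $\|\hat\bR^{\,i}_k-\bR_k\|\le C\sqrt\delta+1/n\le Ch$ for all $i\ne k$. Thus each $i$ has at most $Ch^{-3}$ groups. Within a group, the spatial ranks are at distance at most $H=Ch$ from each other.

The groups of $i$ depend only on pairs that do not contain $i$. We may therefore condition on them and apply \eqref{eq:row}, with $k=i$, to each group. A union bound over at most $n^2$ groups is enough. Let $\bar\bga_{ik}$ be the average of $\bga^*_{il}$ over the group of $k$. By the Cauchy--Schwarz inequality and $\delta h^{-3}=\rho^{10}$,
\begin{equation}\label{eq:var}
\frac1n\sum_{k\ne i}\|\hat\bga_{ik}-\bar\bga_{ik}\|\le C\big(\sqrt{\delta h^{-3}}+\delta h^{-3}\big)\le C\rho^5.
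\end{equation}

\noindent\textbf{Step 2: approximation error.} Put $r_{\bv}(k)=\frac1n\sum_l\sgn\ip{\bv}{\bga^*_{kl}}$. For almost every $\bv$, these $n$ numbers form an arithmetic progression with step $2/n$, ordered in the same way as the projections $\ip{\bv}{\bt_k^*}$. For a unit vector $\bu$ we have $\int\bv\sgn\ip{\bv}{\bu}\,d\mu(\bv)=\bu/2$, and hence $\bR_k=2\int\bv\,r_{\bv}(k)\,d\mu(\bv)$. For distinct $k,l$ in the same group, it follows that
\[
2\int|\ip{\bv}{\bga^*_{kl}}|\,|r_{\bv}(k)-r_{\bv}(l)|\,d\mu(\bv)=\ip{\bR_k-\bR_l}{\bga^*_{kl}}\le H.
\]
Let $a=H^{1/3}$. Discarding the set where $|\ip{\bv}{\bga^*_{kl}}|\le a$ and using Markov's inequality gives
\[
\mu\{|r_{\bv}(k)-r_{\bv}(l)|>a\}\le a+\frac H{2a^2}=\frac{3a}2.
\]
If $\ip{\bv}{\bga^*_{ik}}$ and $\ip{\bv}{\bga^*_{il}}$ have opposite signs, then $r_{\bv}(i)$ lies between $r_{\bv}(k)$ and $r_{\bv}(l)$. Therefore
\[
\|\bga^*_{ik}-\bga^*_{il}\|\le\angle(\bga^*_{ik},\bga^*_{il})\le\pi\Big(\frac{3a}2+\mu\{|r_{\bv}(k)-r_{\bv}(i)|\le a\}\Big).
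\]
The right side does not depend on $l$, so it also bounds $\|\bga^*_{ik}-\bar\bga_{ik}\|$. For almost every $\bv$, at most $an$ cameras $k\ne i$ satisfy $|r_{\bv}(k)-r_{\bv}(i)|\le a$. Summing over $k$ gives
\[
\frac1n\sum_{k\ne i}\|\bga^*_{ik}-\bar\bga_{ik}\|\le\frac{5\pi}2H^{1/3}\le C\rho^5.
\]
Together with \eqref{eq:var}, this bounds the total error by $C\rho^5$, which is at most $\rho^4$ for small $\rho$.\qed

\subsection{Proof of Lemma \ref{lem:density}}\label{ap:density}

Consider a ray from the origin at angle $\phi<\theta$ from $\bu$, and put $w=\sqrt{\sigma^2-\sin^2\phi}\in(0,\sigma]$. The ray meets the sphere of radius $\sigma$ around $\bu$ at distances $\cos\phi\pm w$. At both points, the absolute cosine of its angle with the normal is $w/\sigma$. Changing variables from this sphere to $S^2$ gives
\[
f_{\bu}=\frac{(\cos\phi+w)^2+(\cos\phi-w)^2}{\sigma w}=\frac{2(\cos^2\phi+w^2)}{\sigma w},\qquad d\mu=\frac{w\,dw}{2\cos\phi},
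\]
where the azimuth has been integrated out. Since $\cos^2\phi\ge1-\sigma^2$ and $w\le\sigma$, the lower bound on $f_{\bu}$ follows. Since $w\le\cos\phi\le1$, we also have $f_{\bu}\le4/(\sigma w)$ and $f_{\bu}\,d\mu\le2\,dw/\sigma$.

A reflection exchanges $\bu$ and $\bu'$, so the divergence is symmetric in them. With $L_{\bu}=\log(1+\alpha f_{\bu}/q)\ge0$,
\begin{align*}
\KL(g_{\bu}\|g_{\bu'})&=\frac\alpha2\int(f_{\bu}-f_{\bu'})(L_{\bu}-L_{\bu'})\,d\mu\\
&\le\alpha\int f_{\bu}L_{\bu}\,d\mu\le2\alpha\int_0^1\log(1+\zeta/y)\,dy=2J,
\end{align*}
where we substituted $w=\sigma y$. Finally, the bounds above show that $f_{\bu}\in L^{3/2}(\mu)$, and $L_{\bu}\le\sqrt{\alpha f_{\bu}/q}$ shows that $L_{\bu}\in L^3(\mu)$. By H\"older's inequality, the divergence is at most $\alpha\|f_{\bu}-f_{\bu'}\|_{3/2}\|L_{\bu}\|_3$. This tends to zero with $\angle(\bu,\bu')$, because rotations act continuously on $L^{3/2}(\mu)$.\qed

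\end{document}
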